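\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\argmax}{\mathop{\rm arg~max}\limits}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{The price of sharing one variance estimate in naive mean squared error estimation for EBLUP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Fay--Herriot model, the naive estimator of the mean squared error (MSE) of the empirical best linear unbiased predictor (EBLUP) usually has a bias of order $m^{-1}$, where $m$ is the number of areas. Hirose (2016) removed this bias by estimating the model variance separately for each area. We determine what is possible when one estimate is used in the EBLUP and the MSE formula of every area. We assume the usual regularity conditions and sampling variances whose spread does not vanish.
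For all translation-invariant variance estimators, we prove an asymptotic linear trade-off between the bias of the MSE estimator and the excess MSE of the EBLUP, on average over the model variance. We also attain every point of the trade-off. Its constants are given by Efron's statistical curvature.
In particular, second-order unbiasedness uniformly over the areas is impossible for a variance estimator bounded by $m^{\lambda}$ with $\lambda<1/2$. It is possible with $\lambda=1/2$, through a preliminary test, but the least excess MSE is then of order $(m\log m)^{-1/2}$ instead of $m^{-1}$.
\end{abstract}

{\bf Keywords}: Adjusted maximum-likelihood method; Empirical best linear unbiased prediction; Fay--Herriot model; Lower bound; Statistical curvature.

\section{Introduction}
Model-based estimates for small areas are published with a measure of their error, most often an estimate of the mean squared error (MSE) of the empirical best linear unbiased predictor (EBLUP). The simplest choice is the naive estimator, which inserts the estimated model variance into the MSE formula for a known variance. With $m$ areas, its bias is usually of order $m^{-1}$. The standard remedy is an added correction term (Prasad and Rao, 1990; Datta and Lahiri, 2000; Das et al., 2004). Rao and Rao (2026) review later developments.

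A second remedy is to change the value that is inserted. Lahiri and Maiti (2006) tilt the argument of the MSE function. Hirose (2016) uses the adjusted likelihood of Li and Lahiri (2010) and Yoshimori and Lahiri (2014) to make the naive estimator itself second-order unbiased, with no second-order change in the MSE of the EBLUP. Hirose and Lahiri (2018) obtain several such properties from a related adjustment. In the last two papers the adjustment depends on the area, so a single parameter receives up to $m$ estimates. The matching prior of Datta et al. (2005) depends on the area in the same way. Ganesh and Lahiri (2008) remove this dependence by matching only on average over the areas, and Hirose (2017) gives a non-area-specific adjustment for confidence intervals.

Can one estimate of the model variance make the naive MSE estimator second-order unbiased in all areas? For the smooth adjustment factors of Hirose (2016), the bias formula in that paper shows that it cannot when the sampling variances differ. We know of no result for other estimators, which may be inefficient, discontinuous or occasionally very large. We show that the answer for general estimators is yes, and we find the exact asymptotic price. The EBLUP must give up the fraction
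\[
\gamma/\sqrt{\log m}
\]
of its gain over the direct estimator, where $\gamma\asymp m^{-1/2}$ is the statistical curvature of the model (Efron, 1975). This fraction is attained at every positive value of the model variance. No translation-invariant estimator improves on it on average over a set of values of positive measure.

Section 2 sets up the problem. Section 3 states the lower bound, which also covers a subset of areas and a partial correction term. Section 4 constructs estimators that attain the bound, and finds how many variance estimates are needed to avoid any second-order loss. Section 5 works out an example. The conditions and proofs are in the appendix.

\section{MSE estimation with a shared variance estimate}
The model of Fay and Herriot (1979) is, independently for $i=1,\ldots,m$,
\[
y_i\mid\theta_i\sim N(\theta_i,D_i),\qquad \theta_i\sim N(x_i'\beta,A).
\]
The $D_i$ and $X=(x_1,\ldots,x_m)'$ are known, while $\beta\in\mathbb R^p$ and $A>0$ are unknown. For a trial value $a\ge0$, let $V(a)=\diag(a+D_i)$ and
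\begin{gather*}
u_i(a)=\frac1{a+D_i},\qquad v(a)=\frac{2}{\tr[V(a)^{-2}]},\\
P(a)=V(a)^{-1}-V(a)^{-1}X\{X'V(a)^{-1}X\}^{-1}X'V(a)^{-1}.
\end{gather*}
A function of $a$ written without its argument is evaluated at $A$. The best linear unbiased predictor (BLUP) is $y_i-D_i(Py)_i$. Its MSE is $g_{1i}+g_{2i}$, where
\[
g_{1i}(a)=D_i-D_i^2u_i(a),\qquad g_{1i}(a)+g_{2i}(a)=D_i-D_i^2P_{ii}(a).
\]

By a \emph{variance estimator} we mean any measurable $\hat A(y)\in[0,\infty)$ that is translation invariant, that is, $\hat A(y+Xd)=\hat A(y)$ for all $d\in\mathbb R^p$. It defines the EBLUP $y_i-D_i\{P(\hat A)y\}_i$, whose MSE we denote by $MSE_i$. The same $\hat A$ defines the MSE estimator
\[
\hat M_i=g_{1i}(\hat A)+g_{2i}(\hat A)+c\,g_{3i}(\hat A),\qquad g_{3i}(a)=D_i^2u_i(a)^3v(a).
\]
Two properties are wanted, second-order efficiency and second-order unbiasedness:
\begin{align}
MSE_i&=g_{1i}+g_{2i}+g_{3i}+o(m^{-1}),\tag{E}\\
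E[\hat M_i]&=MSE_i+o(m^{-1}).\tag{U}
\end{align}
Let $L_{RE}(a)=|X'V(a)^{-1}X|^{-1/2}|V(a)|^{-1/2}\exp\{-y'P(a)y/2\}$ be the residual likelihood. For $c=2$, its maximizer, the REML estimator, gives both properties in all areas (Datta and Lahiri, 2000). For a constant $c\in[0,2)$, Theorem 1 of Hirose (2016) gives both in area $i$ by maximizing $(a+D_i)^{2-c}L_{RE}(a)$. The naive estimator is the case $c=0$, and Hirose and Lahiri (2018) use $c=1$. From now on we fix $c\in[0,2)$ and put $\kappa=1-c/2$.

Suppose that a nonrandom set $S$ of $k$ areas shares one variance estimator, which may use all the data. We measure errors relative to $D_i-g_{1i}=D_i^2u_i$, the gain of the best predictor over $y_i$. The scaled bias and scaled excess MSE are
\[
b_i=\frac{E[\hat M_i]-MSE_i}{D_i-g_{1i}},\qquad
l_i=\frac{MSE_i-g_{1i}-g_{2i}}{D_i-g_{1i}},
\]
and we summarize them by
\[
\cB=\Big(\frac1k\sum_{i\in S}b_i^2\Big)^{1/2},\qquad \cL=\frac1k\sum_{i\in S}l_i.
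\]
When they hold uniformly over $S$, property (U) gives $\cB=o(m^{-1})$ and property (E) gives $\cL=O(m^{-1})$.

\section{General lower bound on bias and excess MSE}
Define the following functions of $a$:
\[
\tau=\frac{\sum_{i\in S}u_i^3}{\sum_{i\in S}u_i^2},\qquad
h_i=u_i(\tau-u_i),\qquad H=\Big(\sum_{i\in S}h_i^2\Big)^{1/2},\qquad \gamma=\sqrt2\,vH .
\]
When $S$ contains all areas, $\gamma$ is Efron's curvature of the model with $\beta$ known. Indeed, the Fisher information is $1/v$, and $2H^2$ is the residual variance of the second derivative of the log-likelihood after regression on the score. Put
\[
\cB^*=\kappa\gamma\sqrt{\frac2k},\qquad \cL^*=\frac{\kappa\gamma}{\sqrt{\log(m^2/k)}} .
\]
Conditions S1--S2 in the appendix ask that $k$ be at least a positive power of $m$ and that the spread of the $D_i$ in $S$ not vanish. They imply $\cB^*\asymp m^{-1}$ and $\cL^*\asymp m^{-1}\sqrt{k/\log m}$.

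\begin{thm}\label{th1}
Assume the regularity conditions and Conditions S1--S2. Let $\cA$ be a set of positive Lebesgue measure $|\cA|$ contained in a compact subset of $(0,\infty)$.
\begin{description}
\item[(i)] Every sequence of variance estimators satisfies
\[
\liminf_{m\to\infty}\frac1{|\cA|}\int_{\cA}\Big(\frac{\cB}{\cB^*}+\frac{\cL}{\cL^*}\Big)dA\ \ge\ 1 .
\]
\item[(ii)] If $\hat A\le\Lambda_m$ for constants $\Lambda_m=o(\sqrt{k/\log m})$, then
\[
\liminf_{m\to\infty}\frac1{|\cA|}\int_{\cA}\frac{\cB}{\cB^*}\,dA\ \ge\ 1 .
\]
\item[(iii)] In each of the two cases, the upper limit of the integrand is at least $1$ for almost every $A>0$.
\end{description}
\end{thm}

The theorem assumes neither consistency nor smoothness of $\hat A$. Exceptional values of $A$ cannot be avoided: for $c=0$, a constant $\hat A$ has $\cB=\cL=0$ at the point where it is correct.

\begin{col}\label{col1}
Assume the regularity conditions, and let $S=\{1,\ldots,m\}$ satisfy Condition S2. Suppose that one variance estimator gives (U), uniformly in $i$, at each $A$ in a nonempty open interval. Then, for almost every $A$ in the interval,
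\[
\limsup_{m\to\infty}\ \frac{\sqrt{\log m}}{\kappa\gamma}\,\cL\ \ge\ 1,
\]
so the average excess MSE is not $o\{(m\log m)^{-1/2}\}$. Moreover, the estimator cannot satisfy $\hat A\le Cm^\lambda$ with $\lambda<1/2$.
\end{col}

This is part (iii) with $\cB/\cB^*\to0$. A bound $\hat A\le Cm^\lambda$ with small $\lambda$ is Condition R4 of Hirose (2016). Under that condition, therefore, no shared estimator of any form can replace the area-specific ones.

\begin{Remark}\label{rem}
Theorem \ref{th1} does not cover very small sets $S$, but some loss occurs already for two areas. Assume the regularity conditions, let $c=0$, and let $D_2-D_1$ be bounded below by a positive constant. Then there is no $A>0$ at which one variance estimator gives both (E) and (U) in areas 1 and 2.
\end{Remark}

\section{Shared estimators that attain the bound}
Let $\Lambda_m\to\infty$. We first use an adjustment factor that belongs to the whole set $S$:
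\begin{equation}
\hat A_S=\argmax_{1/m\le a\le\Lambda_m}\Big\{\sum_{i\in S}(a+D_i)^{-2}\Big\}^{-\kappa}L_{RE}(a),\label{AS}
\end{equation}
taking the smallest maximizer in case of ties. For $S=\{i\}$ the factor is Hirose's $(a+D_i)^{2-c}$. For larger $S$ it is a likelihood analogue of the averaging of Ganesh and Lahiri (2008). With $\hat A_S$, the MSE is overestimated where $D_i$ is large and underestimated where $D_i$ is small.

We remove this remaining bias by a preliminary test. Let $\hat e_1,\ldots,\hat e_m$ be the ordinary least squares residuals, and let $\tilde A=\max\{0,m^{-1}\sum_{j=1}^m(\hat e_j^2-D_j)\}$. For a fixed $s\in(0,1]$, put
\begin{gather*}
w_i(a)=\frac{h_i(a)}{\sqrt2H(a)},\qquad z(a)=\Big\{2\log_+\frac1{\sqrt{2\pi}\,s\kappa\gamma(a)}\Big\}^{1/2},\\
T=\sum_{i\in S}w_i(\tilde A)\{u_i(\tilde A)\hat e_i^2-1\}-z(\tilde A),
\end{gather*}
where $\log_+=\max(\log,0)$. Define
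\begin{equation}
\hat A_{S,s}=\begin{cases}\hat A_S,&T\le0,\\ \Lambda_m,&T>0.\end{cases}\label{AT}
\end{equation}
Both estimators are even, translation invariant and strictly positive, so $\hat M_i>0$.

When $S$ contains all areas, the sum in $T$ is, to first order, the standardized difference between expected and observed information. This is the approximate ancillary of Efron and Hinkley (1978), and it is also the statistic behind the information matrix test of White (1982). On rejection we report essentially the direct estimate $y_i$ with MSE estimate $D_i$. Rejection selects samples whose residuals are slightly too large where $D_i$ is large and slightly too small where $D_i$ is small. On those samples, the report $D_i$ errs in the direction opposite to the bias left by $\hat A_S$.

\begin{thm}\label{th2}
Under the regularity conditions, the following hold uniformly in $i\in S$ and in $A$ on compact subsets of $(0,\infty)$.
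\begin{description}
\item[(i)] Uniformly over nonempty sets $S$, the estimator $\hat A_S$ gives (E) and
\[
b_i=(2-c)vh_i+o(m^{-1}).
\]
Under Conditions S1--S2, it follows that $\cB/\cB^*\to1$ and $\cL/\cL^*\to0$.
\item[(ii)] Assume Conditions S1--S2 and $\Lambda_m/\sqrt{k/\log m}\to\infty$. Then $\hat A_{S,s}$ gives
\[
b_i=(1-s)(2-c)vh_i+o(m^{-1}),\qquad l_i=\{s+o(1)\}\cL^*.
\]
Hence $\cB/\cB^*\to1-s$ and $\cL/\cL^*\to s$.
\end{description}
\end{thm}

Both inequalities in Theorem \ref{th1} are therefore sharp, and so is the order $\sqrt{k/\log m}$ in its part (ii). In particular, take $c=0$, $s=1$, $\Lambda_m=\sqrt m$ and $S=\{1,\ldots,m\}$. Under Condition S2, the single estimate (\ref{AT}) makes the naive MSE estimator strictly positive and second-order unbiased in every area, and
\[
MSE_i=g_{1i}+(D_i-g_{1i})\frac{\gamma}{\sqrt{\log m}}\{1+o(1)\}.
\]

The two theorems also show how far the number of variance estimates can be reduced while both properties are kept.

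\begin{col}\label{col2}
Assume the regularity conditions, and let the empirical distribution of the $D_i$ converge to a law with infinite support. Divide the areas, without using $y$, into at most $K_m$ groups, each with its own variance estimator.
\begin{description}
\item[(i)] If $K_m$ is bounded, the set of $A$ at which (E) and (U) both hold uniformly in $i$ has Lebesgue measure zero.
\item[(ii)] If $K_m\to\infty$, however slowly, the groups and estimators can be chosen so that (E) and (U) hold uniformly in $i$ at every $A>0$.
\end{description}
\end{col}

\section{An example}
Let $c=0$ and $A=1$. Let half of the areas have $D_i=1$ and half have $D_i=3$, and let all share one estimate. Then $v=64/(5m)$, $\tau=9/20$, the two values of $h_i$ are $-1/40$ and $1/20$, and $\gamma^2=0.512/m$. Table \ref{tb} lists the leading terms. Its first row follows from Datta and Lahiri (2000), and the others from Theorem \ref{th2}.

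\begin{table}[h]
\centering
\caption{Leading terms of the scaled bias and the average scaled excess MSE}\label{tb}
\medskip
\begin{tabular}{l|rrc}
\hline
Variance estimator & $mb_i$ for $D_i=1$ & $mb_i$ for $D_i=3$ & $\cL$\\
\hline
REML & $-6.40$ & $-1.60$ & $2/m$\\
Shared adjustment (\ref{AS}) & $-0.64$ & $1.28$ & $2/m$\\
Preliminary test (\ref{AT}), $s=1$ & $0$ & $0$ & $0.716/\sqrt{m\log m}$\\
Area-specific adjustment & $0$ & $0$ & $2/m$\\
\hline
\end{tabular}
\end{table}

The shared adjustment reduces $m\cB$ from $4.66$ to $1.01$. By Theorem \ref{th1}, a shared estimator that lowers $\cB/\cB^*$ by a further fixed amount on a neighborhood of $A=1$ must change the order of $\cL$. These entries are asymptotic values and not simulation results. Our bounds on the relative errors in the third row decay only logarithmically.

\section{Conclusion}
For heterogeneous areas that share a variance estimate, the asymptotic frontier between bias and excess MSE is the line $\cB/\cB^*+\cL/\cL^*=1$. Second-order unbiasedness of the naive MSE estimator does not by itself require area-specific estimates. Combining it with second-order efficiency requires an unbounded number of estimates in the setting of Corollary \ref{col2}. The preliminary test serves to show that the bound is exact. In applications we would use (\ref{AS}) within groups of areas with similar sampling variances.

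\appendix
\section{Conditions}
The design and the set $S$ may change with $m$. The constants below do not.

\subsection*{Regularity conditions}
\begin{description}
\item[R1] $X$ has rank $p$, and $p$ is fixed.
\item[R2] $\max_i x_i'(X'X)^{-1}x_i=O(m^{-1})$.
\item[R3] $0<\underline D\le D_i\le\overline D<\infty$ for all $i$.
\end{description}

\subsection*{Conditions S}
\begin{description}
\item[S1] $k=|S|\ge m^{\varepsilon}$ for some $\varepsilon>0$ and all large $m$.
\item[S2] The empirical variance of $\{D_i:i\in S\}$ is bounded away from zero for large $m$.
\end{description}

\section{Proofs}
\subsection{Notation and two lemmas}
By invariance we take $\beta=0$. Then the variables $\chi_i=u_iy_i^2$ are independent $\chi^2_1$, and we put $\xi_i=\chi_i-1$. All bounds are uniform in $i$ and in $A$ on compact subsets of $(0,\infty)$. The letter $C$ denotes a positive constant that may vary. A dot denotes a derivative, and unmarked sums run over $S$. The definitions give
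\begin{equation}
\sum h_iu_i=0,\qquad \sum h_iu_i^2=-H^2.\label{orth}
\end{equation}
Under S2 we have $H^2\asymp k$, $w_i=O(k^{-1/2})$ and $2\sum w_i^2=1$. We then put $W=\sum w_i\xi_i$.

A quantity is \emph{negligible} if it is $O(m^{-n})$ for every $n$. We write $Y=\tO(\epsilon)$ if $|Y|\le(\log m)^C\epsilon$ outside an event of negligible probability. The variables that we integrate over such events are bounded by polynomials in $m$ and $\|y\|$, so these events make negligible contributions to expectations.

To treat all $a\ge0$ together, put
\[
\Delta=a-A,\qquad t=\frac1{1+a},\qquad \delta=t\Delta,\qquad \rho_i=\frac1{1-t+tD_i},\qquad r_i=\delta\rho_i=\frac{\Delta}{a+D_i}.
\]
Here $\delta$ is bounded, $\rho_i\asymp1$ and $\rho_i=1+O(t)$.

Let the columns of $\Gamma$ be an orthonormal basis of the null space of $X'$. Then $P(a)=\Gamma\{\Gamma'V(a)\Gamma\}^{-1}\Gamma'$, which gives
\begin{equation}
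\dot P(a)=-P(a)^2,\qquad P-P(a)=\Delta PP(a),\qquad P(a)VP=P(a).\label{Pid}
\end{equation}
Write $\cO$ for any nonrandom $m\times m$ matrix whose entries are uniformly $O(m^{-1})$. Matrices of the form ``bounded diagonal plus $\cO$'' are closed under multiplication, and their diagonal parts multiply. The matrix $(1+a)P(a)$ is obtained from the definition of $P(a)$ by replacing $V(a)$ with $\diag(1/\rho_i)$. By R2, R3 and the Cauchy--Schwarz inequality it equals $\diag(\rho_i)+\cO$. Thus
\[
P-P(a)=\delta J,\qquad J=\diag(u_i\rho_i)+R,\qquad R=R(t)=\cO,
\]
where $J$ and $R$ are smooth in $t\in[0,1]$ with bounded derivatives.

The error of the BLUP is uncorrelated with $\Gamma'y$ and hence independent of it. The difference between the EBLUP and the BLUP is a function of $\Gamma'y$. The cross term in the MSE therefore vanishes, as in Kackar and Harville (1984). With $a=\hat A$ inside the expectations, we obtain the exact formulas
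\begin{equation}
\begin{gathered}
l_i=u_i^{-1}E[\delta^2(Jy)_i^2],\qquad b_i=E[F_i(\hat A)],\\
F_i(a)=u_i^{-1}\{\delta J_{ii}-\delta^2(Jy)_i^2+c\,v(a)u_i(a)^3\}.
\end{gathered}\label{exact}
\end{equation}
The function $v(a)u_i(a)^3=2t\rho_i^3/\sum_{j=1}^m\rho_j^2$ has derivative $O(m^{-1})$ in $t$, and $|t-(1+A)^{-1}|\le|\delta|$. Hence, uniformly in $a\ge0$,
\begin{equation}
F_i(a)=r_i-u_i^{-1}\delta^2(Jy)_i^2+cvu_i^2+O(|\delta|/m).\label{Fi}
\end{equation}

\begin{lem}\label{lem1}
For $t$ in a bounded interval, let $Y(t)$ be a polynomial in $y$ of degree at most two. Suppose that its coefficients and their Lipschitz constants in $t$ are at most $m^C$, and that $\sup_tE[Y(t)^2]\le\epsilon^2$ with $\epsilon\ge m^{-C}$. Then $\sup_t|Y(t)|=\tO(\epsilon)$.
\end{lem}
\begin{proof}
A Gaussian polynomial of degree at most two has exponential tails, so $\Pr\{|Y(t)|>x\epsilon\}\le Ce^{-x/C}$. Take $x=\log^2m$ and use a union bound over a grid of mesh $m^{-n}$. On the event $\max_j|y_j|\le\log m$, the interpolation error is below $\epsilon$ for a large fixed $n$.
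\end{proof}

In particular, the families of matrices $\cO$ that occur below satisfy $y'\cO y=\tO(1)$ and $(\cO y)_i=\tO(m^{-1/2})$, uniformly in their parameter. The next lemma uses Cram\'er's tilting argument. We write $\phi$ for the standard normal density.

\begin{lem}\label{lem2}
Assume S1--S2. Let $U$ be $W$ or $W-w_i\xi_i$, and let $x\asymp\sqrt{\log m}$. Let $Q$ be the law with density $e^{xU}/E[e^{xU}]$ relative to the law of $y$. Then
\[
\Pr(U>x)\sim\frac{\phi(x)}x,\qquad E[(U-x)_+]=O\Big(\frac{\phi(x)}x\Big),\qquad E[U;U>x]\sim\phi(x).
\]
Moreover, every random variable $Y$ satisfies
\begin{equation}
E[|Y|;U>x]\le Cx^{-1/2}\phi(x)\,(E_Q[Y^2])^{1/2}.\label{tilt}
\end{equation}
\end{lem}
\begin{proof}
With $j$ running over the indices present in $U$,
\[
\log E[e^{xU}]=\sum\nolimits_j\{-xw_j-\tfrac12\log(1-2xw_j)\}=x^2/2+o(1).
\]
So the original law has density $e^{-x^2/2+o(1)}e^{-x(U-x)}$ relative to $Q$. Under $Q$ the coordinates of $y$ remain independent centered normals, and those present in $U$ have their variances divided by $1-2xw_j$. Thus $U-x$ has mean $O(x^2k^{-1/2})$ and variance $1+O(xk^{-1/2})$. By the Berry--Esseen theorem, its distribution function is within $O(x^2k^{-1/2})$ of the standard normal one. Consequently
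\[
E_Q[e^{-nx(U-x)};U>x]\sim\frac1{nx\sqrt{2\pi}},\qquad n=1,2.
\]
The case $n=1$ gives the first claim. The case $n=2$ and the Cauchy--Schwarz inequality give (\ref{tilt}). The second claim follows from $re^{-xr}\le1/x$ for $r\ge0$, and the third follows from the first two.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
\emph{Step 1: a contrast of the biases.} We study $\sum h_ib_i$. Put $\Psi(a)=\sum h_ir_i(1-r_i)$. Since $r_i=\Delta u_i/(1+\Delta u_i)$, the first identity in (\ref{orth}) gives
\begin{align}
\Psi(a)&=\Delta\sum h_iu_i\Big\{\frac1{(1+\Delta u_i)^2}-\frac1{(1+\Delta\tau)^2}\Big\}\notag\\
&=\Delta^2\sum h_i^2\,\frac{(1+\Delta u_i)+(1+\Delta\tau)}{(1+\Delta u_i)^2(1+\Delta\tau)^2}.\label{Psi}
\end{align}
Now $1+\Delta u_i=(a+D_i)/(A+D_i)\asymp1+a$. The same order holds for $1+\Delta\tau$, because $\tau$ is a weighted mean of the $u_i$. Therefore
\begin{equation}
\Psi(a)\asymp k\delta^2t\qquad\text{uniformly in }a\ge0.\label{Psiorder}
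\end{equation}
Apply Lemma \ref{lem1} to $y'\cO y$ and to $\sum h_it^{-1}(\rho_i^2-1)\xi_i$. Uniformly in $t$, this yields
\[
\sum h_iu_i^{-1}(Jy)_i^2=\sum h_i\rho_i^2\chi_i+y'\cO y
=\sum h_i\rho_i^2+\sqrt2HW+t\,\tO(\sqrt k)+\tO(1).
\]
By (\ref{orth}) and (\ref{Fi}), uniformly in $a\ge0$,
\[
\sum h_iF_i(a)=\Psi(a)-\sqrt2H\delta^2W-cvH^2+\delta^2t\,\tO(\sqrt k)+\delta^2\tO(1)+O(k|\delta|/m).
\]
By S1 and (\ref{Psiorder}), the first remainder is $o(1)\Psi(a)$. The second is at most $\sqrt k\delta^2$ in absolute value. For the third, $k|\delta|/m\le\sqrt k\delta^2+k^{3/2}/m^2$, and $k^{3/2}/m^2=o(k/m)$. From now on $\Psi$, $\Delta$ and $\delta$ are evaluated at $a=\hat A$. Taking expectations gives
\begin{equation}
\sum h_ib_i\ge\{1-o(1)\}E[\Psi]-\sqrt2H\,E[\delta^2W]-C\sqrt k\,E[\delta^2]-cvH^2-o(k/m).\label{contrast}
\end{equation}

\emph{Step 2: the term involving $W$.} Let $x=\sqrt{\log(m^2/k)}$, so that $\phi(x)\asymp\sqrt k/m$. Since $\delta$ is bounded, Lemma \ref{lem2} gives
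\[
E[\delta^2W]\le xE[\delta^2]+CE[(W-x)_+]=xE[\delta^2]+o(\sqrt k/m).
\]
Also $\sum h_ib_i\le H\sqrt k\,\cB$ and $\sqrt k=o(Hx)$. Hence (\ref{contrast}) implies
\begin{equation}
H\sqrt k\,\cB+\{1+o(1)\}\sqrt2Hx\,E[\delta^2]\ge\{1-o(1)\}E[\Psi+\sqrt k\delta^2]-cvH^2-o(k/m).\label{main}
\end{equation}
By Lemma \ref{lem1}, uniformly in $t$,
\[
k^{-1}\sum u_i^{-1}(Jy)_i^2=k^{-1}\sum\rho_i^2+\tO(k^{-1/2}),\qquad k^{-1}\sum\rho_i^2\ge1-Ct.
\]
With (\ref{exact}) and (\ref{Psiorder}), this gives, up to a negligible term,
\[
E[\delta^2]\le\{1+o(1)\}\cL+CE[\Psi]/k.
\]
Since $Hx/k\to0$, we may replace $E[\delta^2]$ by $\cL$ on the left of (\ref{main}).

Under the assumption of part (ii), (\ref{Psiorder}) gives $\delta^2\le C(1+\Lambda_m)\Psi/k$. Then $HxE[\delta^2]=o(1)E[\Psi]$, and the second term on the left of (\ref{main}) may be dropped.

\emph{Step 3: reduction to a bounded loss.} Fix $N\ge1$ and put
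\[
f_m(A)=v^{-1}E[\min(\Delta^2,4N^2/m)]\le CN^2.
\]
If $|\Delta|\le1/\log m$, then (\ref{Psi}) gives $\Psi=\{2+o(1)\}H^2\Delta^2$. Otherwise $\sqrt k\delta^2\ge\sqrt k/(C\log^2m)\to\infty$, whereas $H^2N^2/m$ is bounded. In both cases
\[
\Psi+\sqrt k\delta^2\ge\{2-o(1)\}H^2\min(\Delta^2,4N^2/m).
\]
Divide (\ref{main}), as modified in Step 2, by $(2-c)vH^2=\sqrt2\kappa\gamma H\asymp k/m$. We obtain
\begin{equation}
\{1+o(1)\}\Big(\frac{\cB}{\cB^*}+\frac{\cL}{\cL^*}\Big)\ge\frac{2f_m(A)-c}{2-c}-o(1),\label{reduced}
\end{equation}
with the term $\cL/\cL^*$ absent in part (ii).

\emph{Step 4: the information bound.} We use the van Trees argument (see Gill and Levit, 1995) in the submodel $\beta=0$. Its score $\dot\ell$ has mean zero and variance $1/v$.

Let $\bar A=m^{-1}\sum_{j=1}^m(y_j^2-D_j)$, and let $A^\dagger$ be the point of $[\bar A-N/\sqrt m,\bar A+N/\sqrt m]$ nearest to $\hat A$. If this interval contains $A$, then $|A^\dagger-A|\le\min(|\Delta|,2N/\sqrt m)$. If not, then $|A^\dagger-A|\le2|\bar A-A|$. Since $E[(\bar A-A)^4]=O(m^{-2})$, it follows that
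\[
v^{-1}E[(A^\dagger-A)^2]\le f_m(A)+C/N^2.
\]
Let $\psi\not\equiv0$ be a $C^1$ function supported in a fixed compact neighborhood of $\cA$ in $(0,\infty)$. Integration by parts in $A$ gives
\[
\int\psi^2dA=\int\psi\,E[(A^\dagger-A)(\psi\dot\ell+2\dot\psi)]\,dA.
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\int\psi^2dA\Big)^2\le\int\psi^2(f_m+C/N^2)\,dA\ \int(\psi^2+4v\dot\psi^2)\,dA.
\]
As $v\to0$, we get $\liminf_m\int\psi^2f_m\,dA\ge(1-C/N^2)\int\psi^2dA$. Because $f_m\le CN^2$, we may let $\psi^2$ tend in $L^1$ to the indicator of $\cA$. This gives
\[
\liminf_{m\to\infty}\frac1{|\cA|}\int_{\cA}f_m\,dA\ge1-\frac C{N^2}.
\]
Integrating (\ref{reduced}) and then letting $N\to\infty$ proves (i) and (ii).

If (iii) failed, there would be $\eta>0$, $m_0$ and a set $\cA$ as in the theorem on which the integrand is at most $1-\eta$ for all $m\ge m_0$. This contradicts (i) or (ii). \qed

\subsection{Proof of Theorem \ref{th2} (i)}
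Expansions of this kind appear in Yoshimori and Lahiri (2014) and Hirose (2016). We give the argument because we need uniformity in $S$ and the stochastic form of the expansion. Put
\[
Z(a)=\frac{y'P(a)^2y-E[y'P(a)^2y]}{\tr[P(a)^2]}.
\]
The derivative of $\log L_{RE}(a)$ is $\{y'P(a)^2y-\tr[P(a)]\}/2$, and
\[
E[y'P(a)^2y]=\tr[P(a)]-\Delta\,\tr[P(a)^2].
\]
The logarithm of the adjustment factor in (\ref{AS}) has derivative $(2-c)\tau(a)$. The derivative of the objective in (\ref{AS}) therefore has the sign of
\begin{equation}
Z(a)-\Delta+\frac{2(2-c)\tau(a)}{\tr[P(a)^2]}.\label{score}
\end{equation}
The last term is $O\{(1+a)/m\}$. The ratio $Z(a)$ is unchanged when $P(a)$ is multiplied by $1+a$, so Lemma \ref{lem1} gives $\sup_{a\ge0}|Z(a)|=\tO(m^{-1/2})$. The same bound holds for $\dot Z(a)$ and $\ddot Z(a)$ near $A$.

Outside an event of negligible probability, it follows that $\hat A_S$ is a zero of (\ref{score}) and $\hat A_S-A=\tO(m^{-1/2})$. Since $2/\tr[P^2]=v+O(m^{-2})$, Taylor expansion gives
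\[
\hat A_S-A=Z+Z\dot Z+(2-c)v\tau+\tO(m^{-3/2}).
\]
At $a=\hat A_S$ we have $r_i=\Delta u_i-\Delta^2u_i^2+\tO(m^{-3/2})$ and
\begin{equation}
u_i^{-1}\delta^2(Jy)_i^2=u_i^2Z^2\chi_i+\tO(m^{-3/2}).\label{lossS}
\end{equation}
Then (\ref{Fi}) becomes
\begin{equation}
F_i(\hat A_S)=u_i\{Z+Z\dot Z+(2-c)v\tau\}-u_i^2Z^2(1+\chi_i)+cvu_i^2+\tO(m^{-3/2}).\label{FS}
\end{equation}

By (\ref{Pid}), the covariance of $y'P(a)^2y$ and $y'P^2y$ is $2\,\tr[P(a)^2]$. So $E[Z(a)Z]=2/\tr[P^2]$ for every $a$. This gives $E[Z^2]=v+O(m^{-2})$ and $E[Z\dot Z]=0$. Since $P^2=\diag(u_j^2)+\cO$, the terms of $Z$ that involve $y_i$ have total $L^4$ norm $O(m^{-1})$. The rest of $Z$ is independent of $\chi_i$, so $E[Z^2\chi_i]=v+O(m^{-3/2})$.

Taking expectations in (\ref{lossS}) gives $l_i=vu_i^2+o(m^{-1})$, which is (E). Taking them in (\ref{FS}) gives
\[
b_i=(2-c)v(u_i\tau-u_i^2)+o(m^{-1})=(2-c)vh_i+o(m^{-1}).
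\]
No constant above depends on $S$. Finally, $(2-c)vH/\sqrt k=\cB^*$, and $m\cL^*\to\infty$ under S1--S2. \qed

\subsection{Proof of Theorem \ref{th2} (ii)}
Let $\cE=\{T>0\}$. For large $m$ we have $\phi(z)=s\kappa\gamma\asymp\sqrt k/m$, so $z^2=\log(m^2/k)+O(1)$. Near $A$ we also have $\dot z(a)=O(1)$, because $\dot\gamma(a)/\gamma(a)$ is bounded.

\emph{Step 1: the test statistic and its gradient.} Put $\alpha_i(a)=w_i(a)u_i(a)$. Near $A$, these functions and their first two derivatives are $O(k^{-1/2})$. By (\ref{orth}), $\sum\alpha_i(a)=0$ for every $a$. Therefore
\[
T=Y(\tilde A)-z(\tilde A),\qquad Y(a)=\sum\alpha_i(a)(\hat e_i^2-A-D_i).
\]
Here $\hat e=y-\Pi y$ with $\Pi=X(X'X)^{-1}X'=\cO$. Lemma \ref{lem1} gives $\tilde A-A=\tO(m^{-1/2})$, $Y(A)-W=k^{-1/2}y'\cO y=\tO(k^{-1/2})$, and $\dot Y(a)=\tO(1)$ uniformly near $A$. With $W_i=W-w_i\xi_i$, we conclude that
\begin{equation}
T=W-z+\tO(k^{-1/2})=W_i-z+\tO(k^{-1/2}).\label{T}
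\end{equation}
Thus, outside an event of negligible probability, for $U=W$ and for $U=W_i$,
\begin{equation}
\{U>z+k^{-1/4}\}\subset\cE\subset\{U>z-k^{-1/4}\}.\label{sandwich}
\end{equation}
Note that $\phi(z\pm k^{-1/4})\sim\phi(z)$ and that $\chi_i$ is independent of $W_i$. Lemma \ref{lem2} now gives
\begin{equation}
\Pr(\cE)\sim\phi(z)/z\sim s\cL^*,\qquad E[\chi_i^\nu W_i;\cE]\sim\phi(z)\quad(\nu=0,1).\label{tail}
\end{equation}

Where $\tilde A>0$, we have for $j\in S$
\[
\frac{\partial T}{\partial y_j}=2\alpha_j(\tilde A)\hat e_j-2\sum_{n\in S}\Pi_{jn}\alpha_n(\tilde A)\hat e_n+\frac{2\hat e_j}m\{\dot Y(\tilde A)-\dot z(\tilde A)\}.
\]
By Lemma \ref{lem1}, this equals $2\alpha_j(A)y_j+\tO\{(km)^{-1/2}\}$. Writing $\mathcal D_j=y_j\,\partial/\partial y_j$, we get
\begin{equation}
\mathcal D_jT=2w_j\chi_j+\tO\{(km)^{-1/2}\},\qquad
\sum_{j\in S\setminus\{i\}}w_j\mathcal D_jT=1+\tO(k^{-1/2}).\label{grad}
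\end{equation}

\emph{Step 2: the effect of rejection on one area.} We show that
\begin{equation}
E[\xi_i;\cE]=2w_i\phi(z)+o(m^{-1})=s(2-c)vh_i+o(m^{-1}).\label{select}
\end{equation}
The inclusions (\ref{sandwich}) are too coarse for this, so we use Gaussian integration by parts. For a compactly supported Lipschitz function $g$ of $y$, it states that $E[\xi_jg]=E[\mathcal D_jg]$.

Let $\cG$ be the compact set on which $\max_j|y_j|\le\log m$ and the bounds from Lemma \ref{lem1} used in Step 1 hold. Its complement has negligible probability. The polynomials in those bounds have gradients at most $m^C$ near $\cG$. Hence, for a large fixed $n$, the bounds (\ref{T}) and (\ref{grad}) hold, with larger constants, throughout the support of
\[
\zeta(y)=\{1-m^n\,\mathrm{dist}(y,\cG)\}_+ .
\]
The gradient of $\zeta$ is bounded by $m^n$ and vanishes almost everywhere on $\cG$. Terms containing it are therefore negligible.

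Let $f:\mathbb R\to[0,1]$ be smooth and nondecreasing, and put $q_\nu=E[\zeta\dot f(T)\chi_i^\nu]\ge0$ for $\nu=0,1$. Apply the integration by parts formula to $g=\zeta f(T)\chi_i^\nu$, and use (\ref{grad}) and $\mathcal D_j\chi_i=0$ for $j\ne i$. Up to negligible terms,
\begin{align*}
E[\zeta f(T)\chi_i^\nu W_i]&=\{1+o(1)\}q_\nu\qquad(\nu=0,1),\\
E[\zeta f(T)\xi_i]&=2w_iq_1+o(k^{-1/2})\,q_0 .
\end{align*}
All the errors are uniform in $f$. Eliminate $q_0$ and $q_1$, and then let $f$ tend pointwise to the indicator of $(0,\infty)$. By (\ref{tail}),
\[
E[\xi_i;\cE]=2w_i\phi(z)+o\{k^{-1/2}\phi(z)\}.
\]
Since $\phi(z)=\sqrt2s\kappa vH\asymp\sqrt k/m$, this is (\ref{select}).

\emph{Step 3: the remaining terms.} By (\ref{exact}),
\begin{equation}
b_i=E[F_i(\hat A_S)]+E[F_i(\Lambda_m)-F_i(\hat A_S);\cE].\label{split}
\end{equation}
At $a=\Lambda_m$ we have $r_i=1+O(1/\Lambda_m)$ and
\begin{equation}
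u_i^{-1}\delta^2(Jy)_i^2=r_i^2\chi_i+2\delta r_iy_i(Ry)_i+\tO(m^{-1}).\label{lossL}
\end{equation}
By (\ref{FS}), $F_i(\hat A_S)=u_iZ+\tO(m^{-1})$. With (\ref{Fi}), these facts give
\begin{equation}
|F_i(\Lambda_m)-F_i(\hat A_S)+\xi_i|\le C\Big\{\frac{1+\chi_i}{\Lambda_m}+|y_i(Ry)_i|+|Z|\Big\}+\tO(m^{-1}).\label{rest}
\end{equation}
We check that each term on the right has integral $o(m^{-1})$ over $\cE$. For the last term this follows from $\Pr(\cE)=O(m^{-1/2})$. For the first, (\ref{tail}) and (\ref{select}) give
\[
E[1+\chi_i;\cE]=O(m^{-1}\sqrt{k/\log m})=o(\Lambda_m/m).
\]

For the other two terms, use (\ref{sandwich}) and (\ref{tilt}) with $U=W$ and $x=z-k^{-1/4}$. Under $Q$ the $y_j$ are independent centered normals with bounded variances. Hence $E_Q[y_i^2(Ry)_i^2]$ and the variance of $Z$ under $Q$ are $O(m^{-1})$. Since $\sum w_ju_j=0$ and $(P^2)_{jj}=u_j^2+O(m^{-1})$, we also have
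\[
E_Q[Z]=\frac1{\tr[P^2]}\sum_{j\in S}\frac{(P^2)_{jj}}{u_j}\,\frac{2xw_j}{1-2xw_j}=O(x^2/m).
\]
Both integrals are therefore $O\{x^{-1/2}\phi(z)m^{-1/2}\}=o(m^{-1})$, because $k\le m$.

Combining (\ref{select}), (\ref{split}), (\ref{rest}) and part (i) gives $b_i=(1-s)(2-c)vh_i+o(m^{-1})$.

It remains to find $l_i$. By part (i), the complement of $\cE$ contributes $O(m^{-1})$. On $\cE$, the expression (\ref{lossL}) equals $r_i^2\chi_i+\tO(m^{-1/2})$. Thus (\ref{tail}) and (\ref{select}) give
\[
l_i=\{1+o(1)\}\Pr(\cE)+O(m^{-1})=\{s+o(1)\}\cL^*.
\]
This completes the proof. \qed

\subsection{Proofs of Corollary \ref{col2} and Remark \ref{rem}}
Suppose that $K_m\le K$. Choose disjoint closed intervals centered at $K+1$ support points of the limiting law. For large $m$, each interval contains the $D_i$ of at least $m/C$ areas from a single group. By the pigeonhole principle, the same group occurs for two of the intervals, and this group satisfies S1--S2. Wherever (E) and (U) hold uniformly, it has $\cB/\cB^*+\cL/\cL^*\to0$. Part (i) of the corollary now follows from Theorem \ref{th1} (iii).

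For part (ii), cut $[\underline D,\overline D]$ into $K_m$ intervals of equal length, group the areas accordingly, and use (\ref{AS}) in each nonempty group. Then $h_i=O(1/K_m)$, and Theorem \ref{th2} (i) gives (E) and (U). \qed

\medskip
For Remark \ref{rem}, (\ref{exact}) and (\ref{Fi}) with $c=0$ give $b_i+l_i=E[r_i]+O(E|\delta|/m)$. Also
\[
\frac{r_2}{u_2}-\frac{r_1}{u_1}=\frac{(D_2-D_1)\Delta^2}{(a+D_1)(a+D_2)}\ge\frac{\delta^2}C .
\]
Therefore
\[
\frac{b_2+l_2}{u_2}-\frac{b_1+l_1}{u_1}\ge E\Big[\frac{\delta^2}C-\frac{C|\delta|}m\Big]\ge-\frac{C^3}{4m^2}.
\]
Under (E) and (U), the left side is $v(u_2-u_1)+o(m^{-1})$. This is negative and of exact order $m^{-1}$, which is a contradiction. \qed

\end{document}
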